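# Failure of the Edwards Hypothesis above the Ground State Energy in the SK Spin Glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Edwards hypothesis states that tapping samples the metastable states of a glassy system with a weight depending only on their energy. It is examined here for the Sherrington–Kirkpatrick model with Gaussian couplings and no external field. Fix any energy per site strictly above that of the ground state. With high probability there are exponentially many metastable states below this energy. Almost all of them have a positive density of small local fields, are isolated, and repel single spin flip Glauber dynamics. As a consequence, a tap of fixed strength followed by a Glauber quench ends, up to an exponentially small probability, outside a set containing all but an exponentially small fraction of these states. This holds for every initial configuration, hence also in the steady state. The steady state is therefore asymptotically singular to the flat measure on these states. On the states above the fixed energy, it is also asymptotically singular to the Edwards measure at every positive effective temperature. The proofs concern the quenched measure and do not assume replica symmetry.

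## 1 Introduction and Summary

A glassy system that is repeatedly shaken and left to relax moves from one metastable state to another. Edwards proposed that its steady state is a flat average over these states, possibly biased by a Boltzmann factor with an effective temperature [2]. This would reduce a dynamical problem to counting.

The Sherrington–Kirkpatrick (SK) model [3] is a natural test, because its metastable states have been counted in the annealed approximation [4,5]. Simulations of the energy distribution first supported the hypothesis [6]. Eastham, Blythe, Bray and Moore [7] and Horner [1] then compared local field distributions. The annealed Edwards average has a step at zero field, whereas the states found by quenching and tapping show none.

Two difficulties separate this evidence from a proof. The first is static. Tapping reaches energies per site near $-0.75$, and the annealed count is expected to fail below about $-0.672$. The annealed count itself is rigorous [8,9]. A second moment argument with numerical input gives approximately stable states above $-0.6725$ [10]. For lower energies, De Chirico and Leuzzi [11] predict from full replica symmetry breaking that both a positive complexity and the step persist until the ground state is reached.

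The second difficulty is dynamical. The hypothesis concerns the exact end point of a quench, after arbitrarily many taps. The mean field equations proved in [13] describe a bounded number of sweeps. The hardness theorem of Huang and Sellke [12] concerns low degree algorithms and states with a gap in their local fields, which are not the typical states.

Both difficulties are resolved here. For Gaussian couplings, zero external field and every fixed energy per site above the ground state, the results are:

* There are exponentially many metastable states below this energy. Almost all have at least $c\rho N$ local fields in $[0,\rho]$, for any given $\rho$ between $N^{-1/2}$ and $1$ (Theorem 1).
* Almost all of these states are repelling. If any $n\le\delta N$ spins are flipped, at least $c\sqrt{nN}$ other spins become unstable (Theorem 1).
* Random or thermal tapping of fixed strength avoids these states, even if followed by annealing of subexponential duration. The Edwards hypothesis therefore fails above the ground state energy (Theorem 4 and Corollary 5).

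The greedy algorithm and ensembles concentrated at the ground state energy are not covered. The linear law for small fields observed in [1] is neither used nor proved.

Several ideas have earlier sources. Nearly tight constraints are known to isolate the solutions of the binary perceptron [14,15], and Gong and Li [16] proved this at all densities. The constraints there are independent, whereas here one row of the coupling matrix enters all $N$ stability conditions. Lemma 2 handles this dependence. Like Talagrand's perceptron estimates [17], it uses the fact that a large set of solutions cannot lie in a small ball. Appendix B uses a quantitative variant of the multiple valley property [18] and a uniform version of the stability argument of Palmer and Pond [19].

Section 2 defines the model. Section 3 treats the Edwards measure and Section 4 the dynamics. Appendices A and B prove the two counting estimates used in Section 3.

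## 2 SK-model and Glauber dynamics

Let $J$ be symmetric with zero diagonal and independent entries $J_{ij}\sim N(0,1/N)$ for $i<j$. For $\sigma\in\{\pm1\}^N$ define the local fields and the energy by
$$k_i(\sigma)=\sigma_i(J\sigma)_i,\qquad H(\sigma)=-\tfrac12\sum_i k_i(\sigma),\qquad U=-H .$$
A configuration is *metastable* if $k_i\ge0$ for all $i$. Put
$$\Omega(E)=\{\sigma\text{ metastable}: H(\sigma)\le E\},\qquad Z(E)=|\Omega(E)| .$$
Metastable states have $H\le0$, so $\Omega(0)$ contains all of them. The ground state energy per site converges to $\epsilon_0\approx-0.763$.

"With high probability" (w.h.p.) means with probability over $J$ tending to one. Throughout, $N$ is large. Gaussian concentration gives
$$\mathbb P(\|J\|>x)\le e^{-N(x-5/2)^2/4},\qquad x\ge 5/2. \tag{1}$$
In particular $\|J\|\le3$ w.h.p.

Distances are Hamming distances. For a set $S$ of sites, $\sigma^S$ is $\sigma$ with the spins in $S$ flipped, and $\sigma_S=\sigma 1_S$. Then
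$$k_j(\sigma^S)=k_j(\sigma)-2y_j,\qquad y_j=\sigma_j(J\sigma_S)_j\quad(j\notin S), \tag{2}$$
$$U(\sigma^S)-U(\sigma)=2\,\sigma_S\cdot J\sigma_S-2\sum_{i\in S}k_i(\sigma). \tag{3}$$
For two configurations let $x_i=\sigma_i\tau_i$ and $q=N^{-1}\sum_i x_i$. Direct computation gives
$$\begin{aligned}
&\operatorname{Cov}(k_i(\sigma),k_j(\tau))=x_ix_j/N\qquad(j\ne i),\\
&\operatorname{Cov}(k_i(\sigma),k_i(\tau))=\operatorname{Cov}(k_i(\sigma),U(\tau))=x_iq-1/N .
\end{aligned}\tag{4}$$

In Glauber dynamics at temperature $T\in(0,\infty]$, spin $i$ flips at rate $r_T(k_i)=\frac12(1-\tanh(k_i/T))$. At $T=0$ the rate is $1\{k_i<0\}$. A *tap* has three stages:

1. Run the dynamics at a temperature $T_0\in(0,\infty]$ for a time $t_0>0$. Both are independent of $N$.
2. Follow any prescribed temperature schedule for a time $t_1\ge0$.
3. Run the dynamics at $T=0$ until a metastable state is reached.

Thermal tapping is the case $t_1=0$, and simulated annealing uses the second stage. Random tapping, which flips each spin independently with probability $p\in(0,1/2)$, is the case $T_0=\infty$, $t_0=-\log(1-2p)$, $t_1=0$. A quench from a uniformly random configuration is included, since the uniform law is invariant at $T_0=\infty$.

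## 3 Edwards measure

The flat Edwards measure is the uniform distribution on $\Omega(E)$. The biased measure $G_\beta$, $\beta\ge0$, gives each metastable state a weight proportional to $e^{-\beta H}$.

Given constants $c,\delta>0$, call a metastable state $\sigma$ *$d$-repelling* if every set $S$ with $d\le|S|\le\delta N$ satisfies
$$\#\Big\{j\notin S:\ k_j(\sigma^S)\le-c\sqrt{|S|/N}\Big\}\ \ge\ c\sqrt{|S|N}. \tag{5}$$
A $1$-repelling state has no other metastable state within distance $\delta N$.

**Theorem 1.** *For every $\epsilon>\epsilon_0$ there are $s,c,\delta>0$ such that w.h.p. the following hold for all $E\ge\epsilon N$.*

*(a) $Z(E)\ge e^{sN}$.*

*(b) For each $\rho\in[N^{-1/2},1]$, all but a fraction $e^{-c\rho N}$ of the states in $\Omega(E)$ have at least $c\rho N$ local fields in $[0,\rho]$.*

*(c) For each $d\in[1,\delta N]$, all but a fraction $e^{-c\sqrt{dN}}$ of the states in $\Omega(E)$ are $d$-repelling.*

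Part (a) is proved in Appendix B, independently of (b) and (c). For the rest of this section assume $\epsilon<0$, which is no loss, take $s$ from (a), and set
$$M=e^{sN},\qquad \omega=1/1800,\qquad L=5400,\qquad b=4L .$$

### 3.1 Relaxed stability conditions

The proof changes the couplings so that some fields of a given state move close to zero. Such a change may create new metastable states, and their number must be controlled.

For a set $A$ of $m$ sites let
$$Z_A(E)=\#\big\{\tau:\ H(\tau)\le E+bm,\ \ k_j(\tau)\ge-bm/N-b\,1_A(j)\ \text{ for all } j\big\},$$
and define
$$X_m(E)=\operatorname*{avg}_{|A|=m}\ \log\frac{M+Z_A(E)}{M+Z(E)} .$$
Each term of this average is nonnegative.

**Lemma 2.** *There is $K=K(s)$ such that $\mathbb P(X_m(E)>Km)\le e^{-m}$ for all $E$ and all $1\le m\le N/2$.*

The proof is given in Appendix A.

### 3.2 Moving local fields

For $v\in\mathbb R^N$ let $D_\sigma(v)$ have zero diagonal and
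$$D_\sigma(v)_{ij}=\frac{\sigma_i\sigma_j}{N-2}\Big(v_i+v_j-\frac{\sum_l v_l}{N-1}\Big),\qquad i\neq j. \tag{6}$$
Adding this matrix to $J$ changes the vector $k=k(\sigma)$ to $k+v$.

The matrix $D_\sigma(k)$ is the orthogonal projection of $J$ onto the matrices with off-diagonal entries $\sigma_i\sigma_j(u_i+u_j)$. Hence $J^\perp=J-D_\sigma(k)$ is independent of $k$. By (4), the density of $k$ is
$$\varphi(k)\propto\exp\Big\{-\frac{N}{2(N-2)}\Big(|k|^2-\frac{(\sum_i k_i)^2}{2N-2}\Big)\Big\}. \tag{7}$$

A *selection* is a measurable choice of a set of sites $\Gamma(\sigma,J)$ that is unchanged when $D_\sigma(v)$ is added to $J$, for any $v$ supported on $\Gamma(\sigma,J)$. Given a selection and numbers $\rho,m$, call $\sigma\in\Omega(E)$ *depleted* if at least $\omega N$ sites of $\Gamma$ have $k_i\le L$, but at most $m$ sites of $\Gamma$ have $k_i\le\rho$.

**Lemma 3.** *There is $\eta=\eta(s)\in(0,1/2)$ with the following property. For every selection, every $E$, and every $\rho\le1$ with $m=\lfloor\eta\rho N\rfloor\ge N^{1/4}$,*
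$$\mathbb E\Big[\frac{\#\{\sigma\in\Omega(E)\text{ depleted}\}}{M+Z(E)};\ \|J\|\le3,\ X_m(E)\le Km\Big]\le e^{-4m}.$$

*Proof.* Constants $C$ depend only on $s$. Let $\ell=\lceil\omega m/2\rceil$. Suppose $J$ lies in the indicated event and $\sigma$ is depleted. Call a set $B$ of $\ell$ sites *admissible* if $B\subset\{i\in\Gamma:k_i\le L\}$ and $B$ is contained in an $m$-set $A$ with
$$M+Z_A(E)\le e^{2Km}(M+Z(E)). \tag{8}$$

By Markov's inequality at least half of all $m$-sets satisfy (8). By Chebyshev's inequality a fraction $1-o(1)$ of them contain $\ell$ sites of $\Gamma$ with $k_i\le L$. A given $\ell$-set lies in at most a fraction $(m/N)^\ell$ of the $m$-sets. There are therefore at least $\frac14(N/m)^\ell$ admissible sets.

Take an admissible $B$ and replace $k_i$, $i\in B$, by arbitrary values in $[0,\rho]$, keeping $J^\perp$ and the other fields fixed. Denote the results by $k'$ and $J'$, and put $E'=E+Lm$. Then $\sigma\in\Omega(E';J')$.

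By (6), every configuration $\tau$ satisfies
$$|k_j(\tau;J')-k_j(\tau;J)|\le 2L\,1_B(j)+3Lm/N ,$$
so its energy changes by at most $3Lm$. Hence $Z(E';J')\le Z_A(E;J)$. Also $|k'|^2\le|k|^2+m$ and $0\le\sum_i k_i\le3N$, and this sum changes by at most $Lm$. So (7) gives $\varphi(k')\ge e^{-Cm}\varphi(k)$.

For fixed $\sigma$ and $J^\perp$, define
$$u_E(k)=\frac{\varphi(k)\,1\{\sigma\in\Omega(E)\}}{M+Z(E)},$$
where the couplings are $J^\perp+D_\sigma(k)$. The preceding bounds and (8) show that
$$u_E(k)\le e^{Cm}u_{E'}(k').$$

Integrate this over the new values in $[0,\rho]^B$, sum over admissible $B$, and integrate over the set $\mathcal D$ of vectors $k$ under consideration. After the move, $\Gamma$ is unchanged and has at most $2m$ sites with $k_i'\le\rho$, and $B$ consists of such sites. Thus a given $k'$ arises from at most $4^m$ sets $B$. For each of them the old values range over a subset of $[0,L]^B$. Consequently
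$$\tfrac14\Big(\frac{\rho N}{m}\Big)^{\ell}\int_{\mathcal D}u_E(k)\,dk\ \le\ e^{Cm}4^mL^\ell\int u_{E'}(k')\,dk' .$$

Average over $J^\perp$ and sum over $\sigma$. The last integral becomes $\mathbb E[Z(E')/(M+Z(E'))]\le1$. The expectation in the lemma is therefore at most $e^{Cm}\eta^{\omega m/2}$, with a larger $C$. A small enough $\eta$ gives the claim. ∎

### 3.3 Step and repulsion

*Proof of Theorem 1(b) and (c).* By Lemma 2 and part (a), the following hold w.h.p.: $\|J\|\le3$, $Z(\epsilon N)\ge M$, and $X_m(E)\le Km$ for all integers $E\in[-2N,0]$ and $m\in[N^{1/4},N/2]$. We work on this event.

For real $E\in[\epsilon N,0]$ we have $Z(\lceil E\rceil)\le Z_A(\lfloor E\rfloor)$ for every nonempty $A$. Hence
$$M+Z(\lceil E\rceil)\le 2e^{K\lceil N^{1/4}\rceil}Z(E). \tag{9}$$
All values of $m$ used below are at least of order $\sqrt N$, so the factor in (9) is negligible. It suffices to bound the number of exceptional states, relative to $M+Z(E)$, at integer energies.

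**(b)** Let $\Gamma$ be the set of all sites. Since $\sum_i k_i\le3N$, every metastable state has at least $\omega N$ fields below $L$. Apply Lemma 3 and Markov's inequality to all integer $E$ and all $\rho=2^{-j}\in[N^{-1/2}/2,1]$. W.h.p. at most $e^{-3m}(M+Z(E))$ states are depleted in each case. Rounding a general $\rho$ down to a power of two proves (b).

**(c)** Let $|S|=n\le\delta N$ and $\nu=\sqrt{n/N}$. The constant $\delta$ will be decreased finitely many times.

For fixed $S$ and $\sigma_S$, the variables $(J\sigma_S)_j$, $j\notin S$, are independent $N(0,\nu^2)$. By Gaussian concentration, the $y_j$ in (2) satisfy
$$\sum_{j\notin S}|y_j|\ge\nu N/2$$
except with probability $e^{-N/50}$. For small $\delta$ there are at most $e^{N/100}$ pairs $(S,\sigma_S)$, so w.h.p. the bound holds for all of them.

If $\sigma$ is metastable, then also
$$\sum_{j\notin S}y_j=\sum_{i\in S}k_i-\sigma_S\cdot J\sigma_S\ge-3\nu^2N,\qquad \sum_{j\notin S}y_j^2\le9\nu^2N .$$
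The positive parts of the $y_j$ thus sum to at least $\nu N/5$. By Cauchy–Schwarz, at least $N/900$ sites have $y_j\ge\nu/10$. At most $3N/L$ sites have $k_j>L$. So at least $\omega N$ sites outside $S$ satisfy both $y_j\ge\nu/10$ and $k_j\le L$.

Now put
$$\hat y_j=y_j-\frac{n}{N-2}\Big(k_j-\frac{\sum_l k_l}{N-1}\Big),\qquad \Gamma=\{j\notin S:\hat y_j\ge\nu/20\}.$$
By (6), $\hat y_j$ is unchanged by adding $D_\sigma(v)$ whenever $v$ vanishes on $S$. Hence $\Gamma$ is a selection. If $0\le k_j\le L$, then $|y_j-\hat y_j|\le2L\nu^2\le\nu/100$. So $\Gamma$ contains the $\omega N$ sites just found.

Take $\rho=\nu/40$ and $m=\lfloor\eta\rho N\rfloor$. A site $j\in\Gamma$ with $k_j\le\rho$ satisfies
$$k_j(\sigma^S)\le\nu/40-2\nu/25\le-\nu/20 .$$
A state in $\Omega(E)$ that is not depleted therefore satisfies (5) for this $S$, with $c=\eta/40$.

For small $\delta$, the number of sets of size $n$ is at most $\exp\{\nu^2N\log(e/\nu^2)\}\le e^{m}$. By Lemma 3 and Markov's inequality, w.h.p. for all $n$ and all integer $E$, at most $e^{-2m}(M+Z(E))$ states violate (5) for some set of size $n$. Summing over $n\ge d$, using (9) and decreasing $c$ proves (c). ∎

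## 4 Tapping dynamics

**Theorem 4.** *Fix $\epsilon>\epsilon_0$, $T_0\in(0,\infty]$ and $t_0>0$. There is $c'>0$ such that w.h.p. there exists a set $\mathcal R$ of metastable states with the following properties.*

*(i) $|\Omega(E)\setminus\mathcal R|\le e^{-c'N}Z(E)$ for all $E\ge\epsilon N$.*

*(ii) For every initial configuration and every schedule with $t_1\le e^{c'N}$, a tap ends in $\mathcal R$ with probability at most $e^{-c'N}$.*

There are exponentially many states to avoid, which is too many for a union bound. The proof uses their isolation to construct one Lyapunov function for all of them.

*Proof.* Take $c,\delta$ from Theorem 1 and assume $\|J\|\le3$. Decreasing $\delta$, we may assume $\frac c2\sqrt{nN}\ge3n$ for $n\le\delta N$. Set
$$r=r_{T_0}(6),\qquad \zeta=\min(\delta/3,\ r/100),\qquad \alpha=\tfrac14\min(\zeta,\ rt_0/4),$$
and let $D=\lfloor\zeta N\rfloor$ and $d=\lceil\alpha N\rceil$. Let $\mathcal R$ be the set of $d$-repelling states. Theorem 1(c) gives (i) with $c'=\min(\alpha,c\sqrt\alpha)$.

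Choose a maximal subset $\mathcal R^*\subset\mathcal R$ whose pairwise distances exceed $\delta N$. By (5), no metastable state lies at a distance in $[d,\delta N]$ from a member of $\mathcal R^*$. Every state in $\mathcal R$ is therefore at distance less than $d$ from $\mathcal R^*$.

Write $n(x)$ for the distance from a configuration $x$ to $\mathcal R^*$, and put
$$V(x)=e^{-\min(n(x),D)} .$$
If $n(x)\le D$, then $x$ and its neighbours have the same unique nearest point in $\mathcal R^*$. Flipping one of the $n(x)$ spins that disagree with it lowers $n(x)$ by one. Any other flip raises $n(x)$ by one. Let $\mathcal L$ be the generator of the dynamics.

*Drift at any temperature.* If $d\le n(x)<D$, the total inward rate is at most $n(x)$. Unstable spins flip at rate at least $1/2$, so by (5) the outward rate is at least $3n(x)$. Since $e-1<3(1-e^{-1})$, we get $\mathcal LV(x)\le0$. If $n(x)=D$, then $\mathcal LV(x)\le2Ne^{-D}$. If $n(x)>D$, then $\mathcal LV(x)=0$. Thus
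$$\mathcal LV(x)\le2Ne^{-D}\,1\{n(x)=D\}\qquad\text{whenever } n(x)\ge d. \tag{10}$$

*First stage.* Since $\sum_i k_i^2\le9N$, at least $3N/4$ spins have $|k_i|\le6$. At temperature $T_0$ each of them flips at rate at least $r$. For $n(x)<D$ the outward rate is therefore at least $rN/2$, while the inward rate is at most $rN/100$. It follows that
$$\mathcal LV\le-\tfrac14rNV+3Ne^{-D}$$
everywhere. For every initial configuration, then,
$$\mathbb E\,V(x_{t_0})\le e^{-rt_0N/4}+12e^{-D}/r . \tag{11}$$
Here and below expectations refer to the dynamics, with $J$ fixed.

*Second and third stages.* The second stage spends a time at most $t_1$ in $\{n=D\}$. In the third stage the energy never increases. On $\{n=D\}$ it decreases at a mean rate of at least $2c^2D\ge1$, by (5). The range of $H$ has length at most $3N$, so this stage spends an expected time at most $3N$ in $\{n=D\}$.

Stop the process at the first time $t\ge t_0$ with $n(x_t)<d$. At that time $V\ge e^{-d}$. Dynkin's formula, (10) and (11) bound the probability of ever stopping by
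$$e^{d}\Big(e^{-rt_0N/4}+12e^{-D}/r+2N(t_1+3N)e^{-D}\Big)\le e^{-\alpha N}.$$
A tap that ends in $\mathcal R$ must have stopped. This proves (ii). ∎

**Corollary 5.** *On the event of Theorem 4, let $\pi$ be the distribution after any positive number of such taps, or any stationary distribution of the tapping process.*

*(a) If $G$ is the flat measure on $\Omega(E)$ and $E\ge\epsilon N$, then*
$$\|\pi-G\|_{\rm TV}\ge1-2e^{-c'N}.$$
*This includes the flat measure on all metastable states.*

*(b) If $G$ is any probability distribution on the metastable states whose weights are a nonincreasing function of the energy, then*
$$\sum_{\sigma:\,H(\sigma)\ge\epsilon N}\min\{\pi(\sigma),G(\sigma)\}\le2e^{-c'N}.$$
*This includes $G_\beta$ for every $\beta\ge0$, even if $\beta$ depends on $N$ and $J$.*

*Proof.* In each case $\pi$ is the law of the outcome of one tap from some initial distribution. Hence $\pi(\mathcal R)\le e^{-c'N}$, and (a) follows from Theorem 4(i).

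In (b), $G$ is a mixture of flat measures on sets $\Omega(E)$. Those with $E<\epsilon N$ give no mass to $\{H\ge\epsilon N\}$. The others give mass at most $e^{-c'N}$ to the complement of $\mathcal R$. ∎

A steady state of tapping can therefore agree asymptotically with some $G_\beta$, $\beta\ge0$, only if both concentrate at the ground state energy per site.

## Appendix A: Sum rule for the stability conditions

This appendix proves Lemma 2. Gaussian integration by parts expresses the mean local field through the derivatives of the free energy with respect to the stability thresholds. All these contributions have the same sign, so each is bounded by their sum.

**Smoothing.** Treat the energy condition as an additional field $k_0(\sigma)=E+U(\sigma)$. For $h>0$ let $\chi(x)=\exp\{-\min(x,0)^2/h\}$. For $a=(a_0,\dots,a_N)\ge0$ define
$$w(\sigma)=\prod_{j=0}^N\chi(k_j(\sigma)+a_j),\qquad \Phi(a)=\log\Big(M+\sum_\sigma w(\sigma)\Big),\qquad g(\sigma)=w(\sigma)e^{-\Phi(a)} .$$
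Thus $\sum_\sigma g(\sigma)\le1$ and $g(\sigma)\le1/M$. Put
$$f_j(\sigma)=(\log\chi)'(k_j(\sigma)+a_j)\ge0,\qquad F_j=\frac{\partial\Phi}{\partial a_j}=\sum_\sigma g(\sigma)f_j(\sigma),\qquad Q=F_0+\frac1N\sum_{j\ge1}F_j .$$

For an $m$-set $A$ let $a^A_0=bm$ and $a^A_j=bm/N+b\,1_A(j)$ for $j\geq1$. The smoothed version of $X_m(E)$ is
$$X=\operatorname*{avg}_A\Phi(a^A)-\Phi(0)=b\operatorname*{avg}_A\int_0^1\Big(mQ+\sum_{i\in A}F_i\Big)(ta^A)\,dt. \tag{12}$$
It converges pointwise to $X_m(E)$ as $h\to0$. By Fatou's lemma it suffices to prove the tail bound for $X$, uniformly in $h$.

Choose $\kappa\in(0,1/2)$ so that a ball of radius $\kappa N$ has at most $e^{sN/2}$ points. Set
$$\lambda=\kappa/8,\qquad \Psi=e^{\lambda X},\qquad Y=\mathbb E[\Psi\|J\|].$$
Since $0\le X\le N$, we have $1\le\Psi\le e^N$, and (1) gives $Y\le7\,\mathbb E\Psi$. The function $\Psi$ is invariant under permutations of the sites. For fixed $h$, both $\Psi$ and $g(\sigma)$ are bounded $C^1$ functions of $J$ with bounded gradients.

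**Integration by parts.** For $i\ge1$ let
$$\partial_{i,\sigma}=\frac1N\sum_{l\ne i}\sigma_i\sigma_l\frac{\partial}{\partial J_{il}},\qquad C_{ij}(\sigma,\tau)=\partial_{i,\sigma}k_j(\tau).$$
The numbers $C_{ij}(\sigma,\tau)$ are the covariances in (4). Gaussian integration by parts gives
$$\mathbb E\Big[\Psi\sum_\sigma g(\sigma)k_i(\sigma)\Big]=\mathbb E\sum_\sigma g(\sigma)\,\partial_{i,\sigma}\Psi+\mathbb E\Big[\Psi\sum_{\tau}\sum_{j=0}^N g(\tau)f_j(\tau)\Delta_{ij}(\tau)\Big], \tag{13}$$
where
$$\Delta_{ij}(\tau)=C_{ij}(\tau,\tau)-\sum_\sigma g(\sigma)C_{ij}(\sigma,\tau).$$

For $j\notin\{0,i\}$, (4) shows that $\Delta_{ij}\ge0$. For fixed $\tau$, the configurations $\sigma$ with $|q|>1-2\kappa$ have total $g$-weight at most $2e^{-sN/2}$. For $j\in\{0,i\}$ it follows that
$$\Delta_{ij}\ge1-1/N-(1-2\kappa)-2e^{-sN/2}\ge\kappa .$$

To bound the derivative of $\Psi$, let $Q^*=\sup_{t\in[0,1]}\mathbb E[\Psi Q(ta^A)]$. This is finite and, by symmetry, independent of $A$. For every $a$ and $\sigma$,
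$$|\partial_{i,\sigma}\Phi(a)|\le Q(a)+F_i(a).$$
The average of the right side over $i$ is at most $2Q(a)$. Applying this to both terms of $X$ and using permutation symmetry gives
$$\mathbb E\max_\sigma|\partial_{i,\sigma}\Psi|\le4\lambda Q^*=\tfrac12\kappa Q^* .$$
With $k_i^+=\max(k_i,0)$, (13) now yields, for every $a$,
$$\kappa\,\mathbb E[\Psi(F_0+F_i)]\le\mathbb E\Big[\Psi\sum_\sigma g(\sigma)k_i^+(\sigma)\Big]+\tfrac12\kappa Q^*. \tag{14}$$

**Bounds on the two terms of (12).** Average (14) over $i$ and use $\sum_ik_i^+\le N\|J\|$. Taking the supremum over $a=ta^A$ gives $Q^*\le2Y/\kappa$.

Next let $a=ta^A$ and $i\in A$. Lower $a_i$ to $tbm/N$. The weights of configurations with $k_i\ge0$ do not change, and $\Phi$ does not increase. So $\sum_\sigma g(\sigma)k_i^+(\sigma)$ does not decrease. After this change, the more than $N/2$ sites outside $A\setminus\{i\}$ are exchangeable. The first term on the right of (14) is therefore at most $2Y$, and
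$$\mathbb E[\Psi F_i(ta^A)]\le3Y/\kappa .$$

Inserting both bounds in (12) gives
$$\mathbb E[X\Psi]\le K_1m\,\mathbb E\Psi,\qquad K_1=35b/\kappa .$$
Compare the positive and negative parts of $(X-K_1m)\Psi$. Since $X\ge0$,
$$K_1m\,e^{2\lambda K_1m}\,\mathbb P(X\ge2K_1m)\le K_1m\,e^{\lambda K_1m}.$$
As $\lambda K_1\ge1$, Lemma 2 follows with $K=2K_1$. ∎

## Appendix B: Number of metastable states near the ground state

This appendix proves Theorem 1(a). For small $t>0$ we first find a well separated family of configurations with entropy per site of order $t$ and excess energy per site $O(t)$. We then show that exact stability costs an entropy per site of only $O(t^{3/2})$. Write $u_0=-\epsilon_0$.

### B.1 Separated configurations of low energy

Two published results are used. Consider a centred Gaussian process on $\{\pm1\}^N$ with covariance $N\xi(q)$, where $\xi(q)=q^2/2+tq^4$. By Auffinger and Chen [20], its maximum divided by $N$ converges, in mean and in probability, to
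$$\mathcal E(t)=\inf_\gamma\Big\{f_\gamma(0,0)-\frac12\int_0^1q\,\xi''(q)\gamma(q)\,dq\Big\}.$$
The infimum runs over nonnegative, nondecreasing, right-continuous, integrable functions on $[0,1)$, and $f_\gamma$ solves
$$\partial_qf=-\tfrac12\xi''(q)\big(\partial_x^2f+\gamma(q)(\partial_xf)^2\big),\qquad f(1,x)=|x| .$$
At $t=0$ the infimum is attained [20]. The minimizer takes infinitely many values [21], so it is not identically zero.

The process $U$ has this covariance at $t=0$, up to an additive Gaussian variable independent of $\sigma$. Hence $\mathcal E(0)=u_0$, and the choice $\gamma=0$ shows $u_0<1$.

Let $\gamma$ be the minimizer at $t=0$, and put
$$I=\int_0^1(v-v^3)\gamma(v)\,dv>0,\qquad \mu=\sqrt{1+4t},\qquad \phi(q)=\frac{q+4tq^3}{1+4t}.$$
For general $t$ use the trial function $\gamma(\phi(q))/\mu$. The corresponding solution is $\mu f_\gamma(\phi(q),x/\mu)$, where $f_\gamma$ is the solution at $t=0$. Substituting $v=\phi(q)$ gives
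$$\mathcal E(t)\le\mu\Big(u_0-\frac12\int_0^1(\phi^{-1}(v)-v)\gamma(v)\,dv\Big)=u_0+2t(u_0-I)+o(t).$$
We can therefore fix $\delta_0\in(0,1/8)$ such that, with $t'=t/(1-4\delta_0)$,
$$\mu u_0-\mathcal E(t')\ge It\qquad\text{for all small }t. \tag{15}$$

Let $\mathcal A=\{\sigma:U(\sigma)\ge\max U-2tN\}$. Choose a maximal subset $\mathcal C_0\subset\mathcal A$ with pairwise $|q|\le1-2\delta_0$. We claim that for each fixed small $t$, w.h.p.
$$|\mathcal C_0|\ge e^{c_0tN},\qquad c_0=I^2/20. \tag{16}$$

Let $U'$ be an independent copy of $U$, and let $P=U+2\sqrt t\,U'$. Then $P$ has the law of $\mu U$, so $\max P=N\mu u_0+o(N)$ w.h.p. The process $U-P/\mu^2$ is independent of $P$. At the maximizer of $P$ we thus have $U=Nu_0/\mu+o(N)$. Since $u_0(1-1/\mu)<2t$, this maximizer lies in $\mathcal A$ w.h.p.

By maximality of $\mathcal C_0$, the set $\mathcal A$ splits into $|\mathcal C_0|$ cells such that $|q|\ge1-4\delta_0$ for any two points of a cell. Let $U''$ be an independent centred Gaussian process with covariance $Nq^4$. The increments of $2\sqrt t\,U'$ and $\sqrt{t'}\,U''$ have variances
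$$4tN(1-q^2)\qquad\text{and}\qquad 2t'N(1-q^4),$$
and within a cell the first is at most the second.

Condition on $J$. The Sudakov–Fernique inequality, for processes with the same mean $U$, bounds the expected maximum of $P$ on any cell by
$$\mathcal M(J)=\mathbb E\big[\max(U+\sqrt{t'}\,U'')\mid J\big].$$
Gaussian concentration on each cell then gives
$$\mathbb P\Big(\max_{\mathcal A}P\ge\mathcal M(J)+ItN/2\ \Big|\ J\Big)\le|\mathcal C_0|\,e^{-I^2tN/16}.$$
Concentration also gives $\mathcal M(J)=N\mathcal E(t')+o(N)$ w.h.p. By (15), the displayed event has unconditional probability tending to one. This proves (16).

### B.2 Configurations with few small fields

Put $a=4t/\delta_0$. For each $\sigma\in\mathcal C_0$ choose $\tau$ maximizing
$$U(\tau)-2a\operatorname{dist}(\tau,\sigma).$$
Then $U(\tau)\ge U(\sigma)$ and $\operatorname{dist}(\tau,\sigma)\le\delta_0N/4$. The resulting family $\mathcal C\subset\mathcal A$ has $|\mathcal C_0|$ members, with pairwise $|q|\le1-\delta_0$.

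By (3), every $\tau\in\mathcal C$ satisfies $\tau_S\cdot J\tau_S\le\sum_{i\in S}(k_i(\tau)+a)$ for all $S$. In particular $k_i(\tau)\ge-a$. Averaging over random sets with independent inclusion probabilities $x_i$ gives
$$\sum_{i,j}J_{ij}\tau_i\tau_jx_ix_j\le\sum_ix_i(k_i(\tau)+a),\qquad x\in[0,1]^N. \tag{17}$$

**Lemma 6.** *For each fixed, sufficiently small $\theta>0$, the following holds w.h.p. For every configuration $\tau$ and every set $B$ of at least $\theta N$ sites, there is $x\in[0,1]^N$ supported on $B$ with*
$$\sum_{i,j}J_{ij}\tau_i\tau_jx_ix_j>\theta^{2/3}\sum_ix_i .$$

*Proof.* Let $R=\lceil\theta^{-0.3}\rceil$ and $n=\lfloor\theta N/(2R)\rfloor$. We may assume $|B|=2Rn$. Divide $B$, in the order of its indices, into a set $B'$ of size $Rn$ and blocks $B_1,\dots,B_R$ of size $n$.

For fixed $(B,\tau_B)$, the $R^2n$ variables
$$y_{lj}=\sum_{i\in B_l}J_{ij}\tau_i\tau_j,\qquad j\in B',$$
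are independent $N(0,n/N)$. The average of their positive parts is at least $\frac14\sqrt{n/N}$, except with probability $e^{-R^2n/100}$. There are at most $(2e/\theta)^{\theta N}$ pairs $(B,\tau_B)$, so for small $\theta$ this holds for all of them w.h.p. Hence some block $B_l$ and some $B''\subset B'$ satisfy
$$\sum_{j\in B''}y_{lj}\ge\tfrac14Rn\sqrt{n/N}.$$

The variable $\tau_S\cdot J\tau_S$ has variance at most $2|S|^2/N$. A second union bound shows that, for $v\in\{\theta,\theta/R\}$, w.h.p.
$$|\tau_S\cdot J\tau_S|\le Cv^{3/2}\sqrt{\log(1/v)}\,N\qquad\text{for all }\tau\text{ and }|S|\le vN .$$

Take $x=1_{B_l}+\theta^{0.2}1_{B''}$. With absolute constants $c_1,C_1>0$, the quadratic form is at least
$$N\theta^{3/2}\Big(c_1\theta^{0.35}-C_1(\theta^{0.45}+\theta^{0.4})\sqrt{\log(1/\theta)}\Big),$$
whereas $\sum_ix_i\le2\theta^{1.2}N$. For small $\theta$ the ratio is at least $c_1\theta^{0.65}/4>\theta^{2/3}$. ∎

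Combine (17) with Lemma 6 for the finitely many values $\theta=(\ell a)^{3/2}$, $\ell=1,\dots,\lfloor a^{-1/2}\rfloor$. For small $t$, w.h.p. every $\tau\in\mathcal C$ satisfies
$$\#\{i:k_i(\tau)+a\le\ell a\}\le(\ell a)^{3/2}N\qquad\text{for all these }\ell. \tag{18}$$

### B.3 Exact stability

Write the couplings as $J=\sqrt{1-a^2}\,J^0+aW$, where $J^0$ and $W$ are independent SK matrices. Construct $\mathcal C$ from $J^0$, and condition on a $J^0$ for which (16) and (18) hold.

A configuration $\tau\in\mathcal C$ is metastable for $J$ exactly when $h_i(\tau)+g_i(\tau)\ge0$ for all $i$, where
$$h_i(\tau)=\frac{\sqrt{1-a^2}}{a}\,k_i(\tau;J^0),\qquad g_i(\tau)=k_i(\tau;W).$$
Let $\mathcal Z$ be the number of such $\tau$. For $a\le1/2$ we have $h_i\ge(k_i(\tau;J^0)+a)/(2a)-1\ge-1$. Summing over the levels in (18) gives, for small $a$,
$$\sum_ie^{-h_i(\tau)}\le Ca^{3/2}N. \tag{19}$$
From here on constants may depend on $\delta_0$, but not on $t$.

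Compare $g$ with
$$\tilde g_i(\tau)=\sqrt{1-\delta_0}\,z_i+\sqrt{\delta_0-2/N}\,z_{i,\tau}+z_0/\sqrt N,$$
where all the $z$ are independent standard Gaussians. Let $\tilde{\mathcal Z}$ be the corresponding count. By (4), the two processes have the same covariances within each configuration. Between different configurations the covariances of $\tilde g$ are at least those of $g$.

Put $M_1=e^{c_0tN/2}$ and $F(x)=x/(x+M_1)$. Replace the indicators of the stability conditions by smooth nondecreasing functions. Since $F$ is concave, the mixed second derivatives of $F(\mathcal Z)$ with respect to $g_i(\tau)$ and $g_j(\tau')$ are nonpositive for $\tau\ne\tau'$. Gaussian interpolation, followed by removal of the smoothing, gives
$$\mathbb EF(\mathcal Z)\ge\mathbb EF(\tilde{\mathcal Z}). \tag{20}$$

Given $z_0,\dots,z_N$, the variable $\tilde{\mathcal Z}$ is a sum of independent indicators, with probabilities $p_\tau$. Let $\mathcal N$ be the standard normal distribution function. On the event $|z_0|\le\sqrt N$,
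$$-\log p_\tau\le\sum_i\psi_i,\qquad \psi_i=-\log\mathcal N\Big(\frac{h_i(\tau)-1-|z_i|}{\sqrt{\delta_0-2/N}}\Big).$$
The $\psi_i$ are independent. We have $-\log\mathcal N(x)\le C(1+x^2)$ for $x\le0$ and $-\log\mathcal N(x)\le Ce^{-x^2/2}$ for $x\ge0$. Since $h_i\ge-1$, these bounds give $\mathbb E\psi_i\le Ce^{-h_i(\tau)}$ and $\mathbb E\psi_i^2\le C$.

By (19) and Chebyshev's inequality, each $\tau$ satisfies $p_\tau\ge e^{-Ct^{3/2}N}$ with probability $1-o(1)$, uniformly in $\tau$. So with probability tending to one, at least half of $\mathcal C$ does. The conditional mean of $\tilde{\mathcal Z}$ is then at least
$$\tfrac12\exp\{(c_0t-Ct^{3/2})N\},$$
and its conditional variance is at most this conditional mean. For small $t$ it follows that $\tilde{\mathcal Z}/M_1\to\infty$ in probability. By (20), $\mathbb EF(\mathcal Z)\to1$, and hence $\mathcal Z\ge M_1$ w.h.p.

Finally, w.h.p. $\|W\|\le3$ and $\max U(\,\cdot\,;J^0)=u_0N+o(N)$. Every $\tau\in\mathcal C$ then satisfies
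$$U(\tau;J)\ge\sqrt{1-a^2}\,(u_0-2t-o(1))N-\tfrac32aN\ge(u_0-Ct)N .$$
Choosing $t$ small enough that also $Ct<\epsilon-\epsilon_0$ proves Theorem 1(a), with $s=c_0t/2$. ∎
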